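# A Short Proof of the Null Limit of the Adaptive Neyman Test for Local Trends

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia, Zhang and Tang test for local trends in a change-point model by applying the adaptive Neyman statistic to the residuals of a step function selected by the Lasso. Their main theorem gives a Gumbel limit under the null hypothesis. We give a short proof of this limit for Gaussian errors, under standard conditions for Lasso support recovery. One argument treats both a single sequence and a fixed number of independent sequences. Apart from the Darling–Erdős theorem, its only substantial tool is Doob's inequality. It needs no condition on the Fourier coefficients of the design, and it proves the required rate of the usual variance estimator. It also applies to any procedure that estimates a bounded number of bounded jumps with Hausdorff error $O_P(1)$.

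*Key words and phrases:* Adaptive Neyman test, Change points, Darling–Erdős theorem, Doob's inequality, Lasso.

## 1. Introduction

DNA copy number data are usually modelled by step functions. Measured intensities, however, often carry slow waves that a segmentation algorithm can mistake for changes (Olshen et al., 2004; Diskin et al., 2008). Jia, Zhang and Tang (JZT below) proposed a test for such waves. They select change points by the Lasso, refit by least squares, and compute the adaptive Neyman statistic from the residuals. Their Theorem 1 states that the null limit is Gumbel, and their Theorem 2 extends this to several sequences.

If the errors and their variance were known, the limit would be an instance of the theorem of Darling and Erdős (1956). The problem is to show that selection, refitting and variance estimation together move the maximum by only $o_P((\log\log n)^{-1/2})$. The closest earlier argument is that of Fan and Huang (2001) for a fixed parametric model. It assumes a bound on the Fourier coefficients of the design and a rate for the variance estimator. JZT retain these assumptions as (C1) and (C2), and add conditions for the Lasso.

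Our proof rests on one observation. The products of the Fourier coefficients of the noise with those of any fixed vector, summed in order of frequency, form a martingale. Doob's inequality therefore bounds the effect of refitting at all frequencies at once, in terms of the dimension of the model alone. For Gaussian errors we obtain the following.

(i) Both limit theorems follow from one short argument under standard Lasso recovery conditions. We invoke neither the theorem of Fan and Huang nor a support recovery theorem.

(ii) Condition (C1) is unnecessary, and (C2) holds automatically for the recommended variance estimator.

(iii) The limits also hold without exact recovery, if the jumps are bounded in number and size and the estimated set has Hausdorff error $O_P(1)$.

One qualification concerns the comparison with JZT. Of their supplement we could consult only (C1), (C2) and the left-hand side of (C3). We therefore state the Lasso conditions ourselves, in a form implied by the standard ones, and have not compared them verbatim with (C3)–(C6) or their multi-sample versions. Remark 1 shows how little depends on the wording.

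Section 2 recalls the test and the two results we cite. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows Section 4.

## 2. Review of existing works

For $k=0,\dots,n-1$, let $\mathbf x_k\in\mathbb R^n$ have $j$th entry $\mathrm I(j>k)$. Under the null hypothesis of no trend, we observe

$$
\mathbf y_i=\sum_{k=0}^{n-1}\beta_{i,k}\mathbf x_k+\boldsymbol\varepsilon_i,\qquad i=1,\dots,d. \tag{2.1}
$$

Here $d$ is fixed, and the errors $\varepsilon_{i,j}\sim N(0,\sigma_i^2)$ are independent, with fixed $\sigma_i>0$. Write $\boldsymbol\beta_{\bullet,k}=(\beta_{1,k},\dots,\beta_{d,k})$, $S=\{k\ge1:\boldsymbol\beta_{\bullet,k}\neq0\}$ and $K=|S|$. The coefficients may depend on $n$, and $\|\cdot\|$ is the Euclidean norm.

JZT minimize

$$
\frac1{2n}\sum_{i=1}^d\Big\|\mathbf y_i-\sum_{k=0}^{n-1}b_{i,k}\mathbf x_k\Big\|^2+\lambda\sum_{k=1}^{n-1}\|\mathbf b_{\bullet,k}\|, \tag{2.2}
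$$

which is the Lasso for $d=1$ and the group Lasso otherwise. Let $\widehat S$ be the set of $k\ge1$ at which the minimizer is nonzero. Let $\widehat{\boldsymbol\varepsilon}_i$ be the residual from regressing $\mathbf y_i$ on $\mathbf x_0$ and $\{\mathbf x_k:k\in\widehat S\}$.

The Fourier coefficients of the residuals are $\widehat\varepsilon^*_{i,j}=\mathbf f_j^T\widehat{\boldsymbol\varepsilon}_i$. For $l\le[n/2]$, the vectors $\mathbf f_{2l-1}$ and $\mathbf f_{2l}$ have $t$th entries $\sqrt{2/n}\cos(2\pi lt/n)$ and $\sqrt{2/n}\sin(2\pi lt/n)$. For odd $n$, take $\mathbf f_n$ to be any nonrandom vector of norm at most one. We use only that $\mathbf f_1,\dots,\mathbf f_{n-2}$ are orthonormal and that the last two vectors have norm at most $\sqrt2$.

Let $\widehat\sigma_i^2$ be the sample variance of $\{\widehat\varepsilon^*_{i,j}:I_n<j\le n\}$, where $I_n$ is nonrandom and $\limsup I_n/n<1$. The recommended choice is $I_n=[n/4]$. All results below also hold for any other estimator with $\widehat\sigma_i^2=\sigma_i^2+O_P(n^{-1/2})$. Define $\mathbf U_k\in\mathbb R^d$ and the test statistic by

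$$
U_{i,k}=\frac1{\sqrt{2k}}\sum_{j=1}^k\Big(\frac{\widehat\varepsilon^{*2}_{i,j}}{\widehat\sigma_i^2}-1\Big),\qquad T_n=a_n\max_{1\le k\le n}\varphi(\mathbf U_k)-b_n, \tag{2.3}
$$

where $a_n=\sqrt{2\log\log n}$. The two tests of JZT correspond to the following choices.

**Case I.** $d=1$, $\varphi(u)=u$ and $b_n=a_n^2+\frac12\log\log\log n-\frac12\log(4\pi)$.

**Case II.** $\varphi(\mathbf u)=\|\mathbf u\|$ and $b_n=a_n^2+\frac d2\log\log\log n-\log\Gamma(d/2)$.

We cite two classical results on sums of independent random vectors $\boldsymbol\xi_j$ with mean zero. The first is the inequality of Doob (1953):

$$
\mathrm E\max_{k\le r}\|\boldsymbol\xi_1+\dots+\boldsymbol\xi_k\|^2\le4\sum_{j\le r}\mathrm E\|\boldsymbol\xi_j\|^2. \tag{2.4}
$$

The second is the Darling–Erdős theorem. Suppose the $\boldsymbol\xi_j\in\mathbb R^d$ are i.i.d., with identity covariance and finite third moment, and put $\mathbf V_k=k^{-1/2}\sum_{j\le k}\boldsymbol\xi_j$. Then, in both cases,

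$$
\mathrm P\Big(a_n\max_{k\le n}\varphi(\mathbf V_k)-b_n\le x\Big)\to\exp(-e^{-x}),\qquad x\in\mathbb R. \tag{2.5}
$$

Case I is due to Darling and Erdős (1956). For Case II, see Horváth (1993) and Dierickx and Einmahl (2018, Theorem 2.1). This result concerns i.i.d. sums only and involves none of the three estimation steps.

## 3. Main results

### 3.1 Null limit for a single sequence

Let $\bar{\mathbf X}$ have the centered vectors $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_{n-1}$ as columns, and put $\mathbf G=\bar{\mathbf X}^T\bar{\mathbf X}/n$. Write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. We impose three conditions.

**(A1)** $\|\mathbf G_{S^cS}\mathbf G_{SS}^{-1}\|_\infty\le1-c_1$ and $c_1\lambda\sqrt n\to\infty$, where $c_1\in(0,1]$ may depend on $n$.

**(A2)** The smallest eigenvalue of $\mathbf G_{SS}$ is at least a constant $c_2>0$.

**(A3)** $\sqrt n\,\big(\min_{k\in S}\|\boldsymbol\beta_{\bullet,k}\|-\lambda\|\mathbf G_{SS}^{-1}\|_\infty\big)\to\infty$.

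When $S$ is empty, these conditions mean only that $\lambda\sqrt n\to\infty$.

**Theorem 1.** *Under model (2.1) with $d=1$ and conditions (A1)–(A3), the statistic (2.3) in Case I satisfies*

$$
\mathrm P(T_n\le x)\to\exp(-e^{-x}),\qquad x\in\mathbb R. \tag{3.6}
$$

The standard recovery conditions (Wainwright, 2009; Hastie et al., 2015, Theorem 11.3) consist of the irrepresentable inequality in (A1), condition (A2), and

$$
\lambda\ge Cc_1^{-1}\sqrt{\log n/n},\qquad \min_{k\in S}|\beta_{1,k}|>\lambda\big(\|\mathbf G_{SS}^{-1}\|_\infty+C'\big)
$$

for certain positive constants $C$ and $C'$. They imply (A1)–(A3).

**Remark 1.** The irrepresentable condition is very restrictive for this design, as Qian and Jia (2012) showed. Their calculation, repeated in Section S1.3, gives

$$
c_1\le(K+1)/n\qquad\text{whenever }1\le K\le n-2. \tag{3.7}
$$

Thus a fixed $c_1$ and $K=o(n)$ force $S=\emptyset$ for large $n$. Our conditions then reduce to $\lambda\sqrt n\to\infty$, which is also necessary for $\mathrm P(\widehat S=\emptyset)\to1$. Consequently, if (C3) of JZT is the irrepresentable condition with a fixed constant, our theorems cover every form of the remaining conditions under which the Lasso recovers a sparse $S$. Our proofs do not use this degeneracy, and Corollary 1 below is free of it.

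### 3.2 Null limit for array-based data

The same conditions suffice for the group Lasso.

**Theorem 2.** *Under model (2.1) with fixed $d$ and conditions (A1)–(A3), the statistic (2.3) in Case II satisfies (3.6).*

Both theorems follow from a statement that does not refer to any fitting method.

**Proposition 1.** *Let the errors be as in (2.1), and compute (2.3) from $\widehat{\boldsymbol\varepsilon}_i=\boldsymbol\varepsilon_i-\mathbf v_i$, where the $\mathbf v_i$ may depend on the errors in any way. Suppose there are nonrandom subspaces $L_n\subseteq\mathbb R^n$ such that, for each $i$,*

$$
\mathrm P(\mathbf v_i\in L_n)\to1,\qquad \dim L_n=o(a_n),\qquad \|\mathbf v_i\|^2=o_P(a_n).
$$

*Then (3.6) holds in Cases I and II.*

The proposition also covers jumps of fixed size, whose locations cannot be recovered exactly. We take the Hausdorff distance to be zero between two empty sets, and infinite if exactly one set is empty.

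**Corollary 1.** *Under model (2.1), let $K$ and $\max_{k\in S}\|\boldsymbol\beta_{\bullet,k}\|$ be bounded. Refit using any estimator $\widehat S$ whose Hausdorff distance from $S$ is $O_P(1)$. Then (3.6) holds in Cases I and II.*

For example, least squares segmentation of one sequence has this accuracy when $K$ is known, the jumps are fixed, and the locations divided by $n$ converge to distinct points of $(0,1)$ (Yao and Au, 1989).

## 4. Discussion

The design enters Proposition 1 only through its dimension. In particular, the limit holds for least squares residuals from any Gaussian linear model with a nonrandom design of bounded rank.

Two restrictions remain. First, normality is used to make the Fourier coefficients of the errors independent. Second, we do not prove the limit for the Lasso with nonzero jumps of fixed size, where (A1)–(A3) fail. Corollary 1 treats such jumps only for estimators with the stated accuracy.

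## Supplementary Material

### S1 Proofs of main results

#### S1.1 Proof of Proposition 1

The statistic is unchanged by rescaling each sequence, so assume $\sigma_i=1$. Steps 1 and 2 concern one sequence, and we omit the index $i$ there.

Extend $\mathbf e_j=\mathbf f_j$, $j\le n-2$, to an orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$. The variables $z_j=\mathbf e_j^T\boldsymbol\varepsilon$ are i.i.d. $N(0,1)$. Put

$$
Q_k=\sum_{j\le k}z_j^2,\qquad \widehat Q_k=\sum_{j\le k}\widehat\varepsilon_j^{*2}.
$$

*Step 1: the effect of fitting.* Let $\mathbf P_k$ and $\boldsymbol\Pi$ be the orthogonal projections onto $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_k)$ and $L_n$. On the event $\{\mathbf v\in L_n\}$,

$$
\big|\|\mathbf P_k\widehat{\boldsymbol\varepsilon}\|^2-Q_k\big|
=\big|\|\mathbf P_k\mathbf v\|^2-2\mathbf v^T\boldsymbol\Pi\mathbf P_k\boldsymbol\varepsilon\big|
\le2\|\mathbf v\|^2+\|\boldsymbol\Pi\mathbf P_k\boldsymbol\varepsilon\|^2.
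$$

Now $\boldsymbol\Pi\mathbf P_k\boldsymbol\varepsilon=\sum_{j\le k}z_j\boldsymbol\Pi\mathbf e_j$ is a sum of independent centered vectors. By (2.4),

$$
\mathrm E\max_{k\le n}\|\boldsymbol\Pi\mathbf P_k\boldsymbol\varepsilon\|^2\le4\sum_{j\le n}\|\boldsymbol\Pi\mathbf e_j\|^2=4\dim L_n.
$$

We have $\widehat Q_k=\|\mathbf P_k\widehat{\boldsymbol\varepsilon}\|^2$ for $k\le n-2$. For $k=n-1,n$, the two sides differ by at most four terms $(\mathbf g^T\widehat{\boldsymbol\varepsilon})^2$, with $\mathbf g$ nonrandom and $\|\mathbf g\|\le\sqrt2$. Each such term is $O_P(1+\|\mathbf v\|^2)$. Hence

$$
\max_{k\le n}|\widehat Q_k-Q_k|=o_P(a_n). \tag{S1.1}
$$

*Step 2: the variance estimator.* Let $m=n-I_n$, which is of order $n$. By (S1.1) and Chebyshev's inequality,

$$
\sum_{j>I_n}\widehat\varepsilon_j^{*2}=Q_n-Q_{I_n}+o_P(a_n)=m+O_P(\sqrt n).
$$

The nonrandom vector $\mathbf g=m^{-1/2}\sum_{j>I_n}\mathbf f_j$ has bounded norm. The correction for the sample mean is therefore

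$$
m^{-1}\Big(\sum_{j>I_n}\widehat\varepsilon_j^*\Big)^2=(\mathbf g^T\widehat{\boldsymbol\varepsilon})^2=O_P(1+\|\mathbf v\|^2)=o_P(a_n).
$$

Thus $\widehat\sigma^2=1+O_P(n^{-1/2})$, with either divisor $m$ or $m-1$. Nothing else about $\widehat\sigma^2$ is used below.

*Step 3: the maximum.* Let $\mathbf V_k$ have coordinates $V_{i,k}=(Q_{i,k}-k)/\sqrt{2k}$. These are the normalized sums of the i.i.d. vectors with coordinates $(z_{i,j}^2-1)/\sqrt2$, so (2.5) applies to them. By (2.3),

$$
\sqrt{2k}\,(U_{i,k}-V_{i,k})=\widehat\sigma_i^{-2}(\widehat Q_{i,k}-Q_{i,k})+(\widehat\sigma_i^{-2}-1)Q_{i,k}.
$$

The strong law of large numbers gives $\max_{k\le n}Q_{i,k}/k=O_P(1)$. Steps 1 and 2 then yield, uniformly in $k\le n$,

$$
\|\mathbf U_k-\mathbf V_k\|\le o_P(a_n)\,k^{-1/2}+O_P(1)\,(k/n)^{1/2}. \tag{S1.2}
$$

As in Fan and Huang (2001), we discard the two ends of the range. Let $J=\{k:a_n^4\le k\le n/a_n^4\}$. By (S1.2),

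$$
\max_{k\in J}\|\mathbf U_k-\mathbf V_k\|=o_P(1/a_n),\qquad \max_{k\le n}\|\mathbf U_k-\mathbf V_k\|=o_P(a_n). \tag{S1.3}
$$

The indices outside $J$ are covered by $O(\log a_n)$ blocks of the form $\{k\le n:r\le k<2r\}$. On each block, (2.4) gives $\mathrm E\max\|\mathbf V_k\|^2\le4(2rd)/r=8d$. Summing over the blocks and using (S1.3), we get

$$
\max_{k\notin J}\|\mathbf V_k\|=O_P(\sqrt{\log a_n})=o_P(a_n),\qquad \max_{k\notin J}\|\mathbf U_k\|=o_P(a_n).
$$

In both cases, $\varphi$ is 1-Lipschitz and $\varphi(0)=0$. By (2.5), $\max_k\varphi(\mathbf V_k)=a_n\{1+o_P(1)\}$, and by (S1.3) the same holds for $\max_k\varphi(\mathbf U_k)$. So, with probability tending to one, both maxima are attained in $J$. The first part of (S1.3) now gives

$$
a_n\Big|\max_{k\le n}\varphi(\mathbf U_k)-\max_{k\le n}\varphi(\mathbf V_k)\Big|=o_P(1),
$$

and (3.6) follows from (2.5). ∎

#### S1.2 Proof of Theorems 1 and 2

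It suffices to show that $K$ is bounded and $\mathrm P(\widehat S=S)\to1$. Indeed, let $\boldsymbol\Pi$ project onto $L_n=\mathrm{span}\{\mathbf x_k:k\in S\cup\{0\}\}$. On $\{\widehat S=S\}$ we have $\widehat{\boldsymbol\varepsilon}_i=\boldsymbol\varepsilon_i-\boldsymbol\Pi\boldsymbol\varepsilon_i$. Since $\mathrm E\|\boldsymbol\Pi\boldsymbol\varepsilon_i\|^2=\sigma_i^2(K+1)$, Proposition 1 then applies.

For $s<t$ in $S$, condition (A2) gives $2c_2\le\|\bar{\mathbf x}_s-\bar{\mathbf x}_t\|^2/n\le(t-s)/n$. Hence $K\le1+1/(2c_2)$, and $\|\mathbf G_{SS}^{-1}\|_\infty\le\sqrt K/c_2$ is bounded.

For recovery we use the primal–dual witness construction of Wainwright (2009); see Obozinski et al. (2011) for multiple responses. Write $|\mathbf M|$ for the largest Euclidean norm of a row of $\mathbf M$, so that $|\mathbf{AM}|\le\|\mathbf A\|_\infty|\mathbf M|$. Let $\mathbf B$ have rows $\boldsymbol\beta_{\bullet,k}$, $k\ge1$, and put $\mathbf W=\bar{\mathbf X}^T(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_d)/n$. Then

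$$
W_{k,i}=\frac1n\Big(\frac kn\sum_{j\le n}\varepsilon_{i,j}-\sum_{j\le k}\varepsilon_{i,j}\Big),
$$

so $|\mathbf W|=O_P(n^{-1/2})$ by (2.4).

Minimize (2.2) over the intercepts first. The remaining objective is strictly convex in the $(n-1)\times d$ matrix $\mathbf b$, because $\mathbf x_0,\dots,\mathbf x_{n-1}$ are linearly independent. Its quadratic part has negative gradient $\mathbf R=\mathbf W-\mathbf G(\mathbf b-\mathbf B)$. A matrix $\mathbf b$ is the minimizer exactly when each row of $\mathbf R$ is a subgradient of $\lambda\|\cdot\|$ at the corresponding row of $\mathbf b$. Such subgradients lie in the closed ball of radius $\lambda$, and at zero they fill that ball.

Let $\mathbf b$ minimize the objective subject to $\mathbf b_{S^c}=0$. The rows in $S$ satisfy the subgradient condition, so $|\mathbf R_S|\le\lambda$. Moreover,

$$
\mathbf b_S-\mathbf B_S=\mathbf G_{SS}^{-1}(\mathbf W_S-\mathbf R_S),\qquad
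\mathbf R_{S^c}=\mathbf W_{S^c}-\mathbf G_{S^cS}\mathbf G_{SS}^{-1}(\mathbf W_S-\mathbf R_S).
$$

By (A1) and (A3), with probability tending to one,

$$
|\mathbf R_{S^c}|\le2|\mathbf W|+(1-c_1)\lambda<\lambda,\qquad
|\mathbf b_S-\mathbf B_S|\le\|\mathbf G_{SS}^{-1}\|_\infty(\lambda+|\mathbf W|)<\min_{k\in S}\|\boldsymbol\beta_{\bullet,k}\|.
$$

The first bound makes $\mathbf b$ the unrestricted minimizer. The second shows that none of its rows in $S$ vanishes. Hence $\widehat S=S$. If $S$ is empty, the same argument applies with $\mathbf b=0$ and $\mathbf R=\mathbf W$. ∎

#### S1.3 Proofs of Corollary 1 and Remark 1

*Proof of Corollary 1.* Put $h=\sqrt{a_n}$. Let $L_n$ be spanned by $\mathbf x_0$ and the $\mathbf x_k$ with $k$ within distance $h$ of $S$, and let $\boldsymbol\Pi$ project onto it. Then $\dim L_n=O(h)=o(a_n)$.

Let $\mathbf H$ be the projection used in refitting, and put $\boldsymbol\mu_i=\mathrm E\mathbf y_i$. With probability tending to one, the Hausdorff distance is at most $h$. On that event the range of $\mathbf H$ lies in $L_n$, so

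$$
\mathbf v_i=\mathbf H\boldsymbol\varepsilon_i-(\mathbf I-\mathbf H)\boldsymbol\mu_i\in L_n.
$$

Also, each $s\in S$ has some $t\in\widehat S$ with $\|\mathbf x_s-\mathbf x_t\|^2=|s-t|\le h$. Therefore

$$
\|\mathbf v_i\|\le\|\boldsymbol\Pi\boldsymbol\varepsilon_i\|+\sqrt h\sum_{s\in S}|\beta_{i,s}|=O_P(\sqrt h),
$$

and Proposition 1 applies. ∎

*Proof of Remark 1.* Row $k$ of $\mathbf G_{S^cS}\mathbf G_{SS}^{-1}$ contains the slopes in the regression of $\mathbf x_k$ on $\{\mathbf x_s:s\in S\}$ with an intercept. This regression averages over segments. Thus, if $s<k<t$ for consecutive points $s,t$ of $S\cup\{0,n\}$, the fitted vector is

$$
\frac{t-k}{t-s}\,\mathbf x_s+\frac{k-s}{t-s}\,\mathbf x_t,\qquad\text{where }\mathbf x_n=0.
$$

Choose a longest segment, so that $t-s\ge n/(K+1)>1$. One of its endpoints lies in $S$. Taking $k$ next to that endpoint gives a slope of $1-1/(t-s)$, which proves (3.7).

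Finally, if $S=\emptyset$, then $\widehat S=\emptyset$ exactly when $|\mathbf W|\le\lambda$. The entry $W_{[n/2],1}$ is centered normal with variance asymptotic to $\sigma_1^2/(4n)$. Hence $\mathrm P(\widehat S=\emptyset)\to1$ requires $\lambda\sqrt n\to\infty$. ∎
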